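# Beating Tube-Based Dynamic Safety Margins Can Require Exponentially Many Affine Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust dynamic safety margins yield robust control barrier functions (RCBFs) by surrounding a nominal prediction with a tube. We study a class of fully actuated linear plants with $n$ states and unit-box constraints. On this class, a max-norm tube certifies a fraction $\theta$ of the state box against a fraction $\rho$ of the disturbance bound whenever $\theta+\rho<1$, using $O(n)$ affine channels. For every $\varepsilon>0$, we construct plants in the class on which certifying a fraction $\theta$ of a robustly safe set with $\theta+\rho>1+\varepsilon$ takes $2^{\Theta(n)}$ affine channels, however many virtual references are used. On these plants, no linear prestabilizer achieves such a pair, whereas one quadratic channel and a nonlinear input reach $\theta=\rho=1$. On a second family of plants, no RCBF computable by polynomial-size circuits at polynomial precision achieves $\theta+\rho>1+\varepsilon$, unless $\mathsf{coNP}\subset\mathsf{NP/poly}$.

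## I. Introduction

A robust control barrier function (RCBF) turns a safety requirement into constraints on the input, one for each of its scalar channels. Freire, Jafarpour, and Nicotra [1] showed that robust dynamic safety margins (RDSMs) are RCBFs once the state is augmented with a virtual reference. They observed that their trajectory RDSM can be conservative, and suggested non-Euclidean contraction tubes as a remedy [1, Fig. 2]. This paper asks what can still be gained after that remedy has been applied.

### A. Related Literature

Worst-case RCBFs appear in [2], and tubes around predicted trajectories are used to build them in [1], [3]. Dividing the constraints between a nominal trajectory and an error tube is the basis of tube model predictive control [4], [5]. Auxiliary variables are also a standard way to describe complicated invariant sets with few inequalities [6]. One might therefore hope to remove the conservatism of a tube by adding virtual references.

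The closest negative results concern set computations. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm finds an exact constrained-zonotope representation of the Minkowski difference of a constrained zonotope and a zonotope [7, Proposition 1]. Zonotope containment, which arises in computing safe sets, is hard to approximate [8], as are related matrix norms [9]. These results limit algorithms that receive the sets as input. They do not exclude a small, mildly conservative RCBF found with unlimited offline effort.

In robust optimization, it is known that uncertainty acts separately on each constraint [10] and that affine policies can be far from optimal [11]. Our first lower bound starts from the former observation. To our knowledge, no sharp threshold relating the size of an RCBF to its conservatism has been established.

### B. Contributions

Let $\theta$ scale the set to be certified, and let $\rho$ scale the disturbance bound. For the plants defined in Section II, we prove the following.

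- The trajectory RDSM with a weighted max-norm tube attains every pair with $\theta+\rho<1$, using linearly many affine channels.
- On some plants, attaining $\theta+\rho>1+\varepsilon$ requires exponentially many affine channels. The bound is unconditional and allows any number of virtual references. It extends to nonlinear channels that each depend on a sufficiently small constant fraction of the state directions.
- On the same plants, no linear prestabilizer attains such a pair, whatever channels are used.
- On other plants, no efficiently computable RCBF attains such a pair unless $\mathsf{coNP}\subset\mathsf{NP/poly}$.

The lower bounds are worst-case statements about plants with many states, inputs, and disturbances. They do not limit improvements on a fixed low-dimensional plant.

Section II defines the problem, Section III analyzes the tube construction, Sections IV and V prove the lower bounds, and Section VI concludes.

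*Notation:* $\mathbb B$ is the unit max-norm ball, with dimension given by the context. The sum of the $k$ largest values $|a_j|$ is $\|a\|_{(k)}$. The support function of the set $M\mathbb B$ is $a\mapsto\|M^\top a\|_1$.

## II. Preliminaries

Following [1], we augment a linear plant with a virtual reference $v\in\mathbb R^\ell$:
$$
\dot x=Ax+Bu+B_dd,\qquad \dot v=w. \tag{1}
$$
The constraints are $x\in\mathbb B$ and $u\in\mathbb B$. The virtual input $w$ is free. At *level* $\rho\in[0,1]$, the disturbance satisfies $d\in\rho\mathbb B$.

### A. Robust Control Barrier Functions

**Definition 1.** Let $\Delta:\mathbb R^n\times\mathbb R^\ell\to\mathbb R^q$ be continuously differentiable, and let $\tilde{\mathcal C}=\{(x,v):\Delta(x,v)\ge0\}$. We call $\Delta$ an *RCBF at level $\rho$* if the following hold.

1. The set $\tilde{\mathcal C}$ is compact, and its projection $\mathcal C$ onto the state space lies in $\mathbb B$.
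2. At each point of $\tilde{\mathcal C}$, some direction has positive derivative for all active channels (the MFCQ).
3. There is a class-$\mathcal K$ function $\alpha$ such that each $(x,v)\in\tilde{\mathcal C}$ admits $(u,w)\in\mathbb B\times\mathbb R^\ell$ with
$$
\dot\Delta_i(x,v,u,w,d)\ge-\alpha(\Delta_i(x,v))\qquad\forall i,\ \forall d\in\rho\mathbb B. \tag{2}
$$

We say that $\Delta$ *certifies* a set $\mathcal S$ if $\mathcal S\subset\mathcal C$.

Every RDSM on $\mathbb R^n\times\mathbb R^\ell$ that satisfies the MFCQ is of this kind [1, Theorem 4]. Definition 1 is more permissive, since $v$ need not label an equilibrium and no prestabilizer is required. For concave channels, the MFCQ holds whenever all channels are positive at a common point.

### B. A Class of Plants

We study plants with state $x=(y,z)\in\mathbb R^N\times\mathbb R^N$, input $u=(u_1,u_2,u_3)$, and dynamics
$$
\dot y=\gamma^2u_1,\qquad \dot z=y+u_2+Hu_3+Ed. \tag{3}
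$$
Here $\gamma\in(0,1)$, and every row of $E$ has $1$-norm at most one. One may view $z$ as buffer levels and $y$ as slowly adjustable loads. Define the polytopes
$$
\mathcal Y=\{y\in\mathbb B:\ y+E\mathbb B\subset\mathbb B+H\mathbb B\},\qquad \mathcal S=\mathcal Y\times\{0\}.
$$
Inclusions of this type are familiar from inventory control [12]. The set $\mathcal S$ consists of equilibria, and it can be certified against the full disturbance.

**Lemma 1.** *If $\mathcal Y$ has nonempty interior, then its facet inequalities and the channel $1-\|z\|_2^2$ form an RCBF at level $1$ that certifies $\mathcal S$, with $\ell=0$.*

*Proof.* The superlevel set is a compact subset of $\mathbb B$. The channels are concave and are all positive at some point. Take $u_1=0$, $u_2=-\operatorname{sgn}z$, and $u_3=-\operatorname{sgn}(H^\top z)$. For $y\in\mathcal Y$ and $d\in\mathbb B$, we have $\dot y=0$ and
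$$
z^\top\dot z=z^\top(y+Ed)-\|z\|_1-\|H^\top z\|_1\le0.
$$
No channel decreases, so (2) holds. ∎

**Problem 1.** For which $\theta,\rho\in(0,1]$ can a small RCBF at level $\rho$ certify $\theta\mathcal S$?

### C. A Necessary Condition

Replace $Ed$ in (3) by a constant $f\in\mathbb R^N$. Set $T=1/\gamma$, and let bars denote averages over $[0,T]$. We say that $f$ is *absorbed at* $y_0$ if some solution starting from $(y_0,0)$ satisfies
$$
\big(z(T),\ (\bar y-y_0)/\gamma,\ \bar u_2,\ \bar u_3\big)\in\mathbb B. \tag{4}
$$
The solution need not obey the constraints pointwise. If it does, then (4) holds, because $\|\dot y\|_\infty\le\gamma^2$.

Integrating (3) gives $y_0+f=\gamma z(T)-(\bar y-y_0)-\bar u_2-H\bar u_3$. Hence, if $f$ is absorbed at $y_0$,
$$
a^\top(y_0+f)\le(1+2\gamma)\|a\|_1+\|H^\top a\|_1\qquad\forall a\in\mathbb R^N. \tag{5}
$$

**Lemma 2.** *Let $\Delta$ be an RCBF for (3) at level $\rho$. Suppose that $f$ satisfies*
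$$
\nabla_z\Delta_i^\top f\ge-\rho\|E^\top\nabla_z\Delta_i\|_1\quad\text{on }\tilde{\mathcal C},\quad\forall i. \tag{6}
$$
*Then $f$ is absorbed at every $y_0$ with $(y_0,0)\in\mathcal C$.*

*Proof.* Fix $x\in\mathcal C$, a reference $v$ with $(x,v)\in\tilde{\mathcal C}$, and inputs $(u,w)$ satisfying (2). The right side of (6) is the minimum of $\nabla_z\Delta_i^\top Ed$ over $d\in\rho\mathbb B$. Thus every active channel has nonnegative derivative along $(Ax+Bu+(0,f),\,w)$.

By the MFCQ, this vector lies in the contingent cone of $\tilde{\mathcal C}$ [1, Proposition 1]. Its state component therefore lies in the contingent cone of the compact set $\mathcal C$.

The map $x\mapsto Ax+B\mathbb B+(0,f)$ is continuous, has compact convex values, and grows linearly. The viability theorem [13, Theorem 3.3.5] gives, from each point of $\mathcal C$, a solution with $u(t)\in\mathbb B$ that stays in $\mathcal C$ for all time. Starting from $(y_0,0)$, this solution satisfies (4). ∎

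Every $f\in\rho E\mathbb B$ satisfies (6). Section IV shows that vectors far outside this set can satisfy it too.

## III. What a Tube Certifies

The line $\theta+\rho=1$ arises for general linear plants. The next statement is the tube argument of [5], written for RCBFs.

**Proposition 1.** *For a plant (1), let $\Delta^0$ certify a set $\mathcal S_0$ at level $0$, and let $\Delta^1$ certify $\{0\}$ at level $1$. For each $\rho\in(0,1)$, the function*
$$
\Delta\big(x,(x^0,v^0,v^1)\big)=\begin{bmatrix}\Delta^0(x^0,v^0)\\ \Delta^1(x^1,v^1)\end{bmatrix},\qquad x^1=\frac{x-(1-\rho)x^0}{\rho},
$$
*is an RCBF at level $\rho$ that certifies $(1-\rho)\mathcal S_0$.*

*Proof.* After an invertible linear change of variables, the superlevel set is the product of those of $\Delta^0$ and $\Delta^1$. This gives compactness and the MFCQ. Also, $x=(1-\rho)x^0+\rho x^1\in\mathbb B$.

Let $(u^j,w^j)$ satisfy (2) for $\Delta^j$. Apply $u=(1-\rho)u^0+\rho u^1$, $\dot x^0=Ax^0+Bu^0$, and $\dot v^j=w^j$. Then $\dot x^1=Ax^1+Bu^1+B_dd/\rho$, so (2) holds with the maximum of the two class-$\mathcal K$ functions. Taking $x^1=0$ gives the certified set. ∎

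For (3), the trajectory construction of [1, Section V] attains every pair below this line once its Euclidean norms are replaced by max norms.

**Theorem 1 (Tube RDSM).** *Consider any plant (3), and let $\theta,\rho>0$ satisfy $\theta+\rho<1$. There is a trajectory RDSM, with a linear prestabilizer and a weighted max-norm tube, that is an RCBF at level $\rho$ and certifies $\theta\mathbb B\supset\theta\mathcal S$. It has $16N$ affine channels and $\ell=2N$. Every channel is at least $(1-\theta-\rho)/2$ when $x=v\in\theta\mathbb B$.*

*Proof.* Write $v=(v_y,v_z)$ and use the prestabilizer
$$
u_1=-(y-v_y)/\gamma^2,\qquad u_2=-y-(z-v_z),\qquad u_3=0.
$$
The prestabilized system is $\dot x=-(x-v)+(0,Ed)$. It contracts at rate one in the norm
$$
\max\{\|y\|_\infty/\kappa,\ \|z\|_\infty\},\qquad \kappa=\min\{\gamma^2,(1-\theta-\rho)/2\}.
$$
The disturbance term has norm at most $\rho$, so the tube has radius $\rho(1-e^{-\tau})$.

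Let $s_i(x,v)\ge0$ be the $8N$ constraints obtained from $1\pm y_j$, $1\pm z_j$, $1\pm u_{1,j}$, and $1\pm u_{2,j}$. Let $b_i$ be the dual norm of $\nabla_xs_i$. For the four groups of constraints, $b_i$ equals $\kappa$, $1$, $\kappa/\gamma^2$, and $1+\kappa$, respectively.

The nominal prediction is $v+e^{-\tau}(x-v)$. The minimum of $s_i$ over the tube at time $\tau$ is therefore $e^{-\tau}\delta_{0,i}+(1-e^{-\tau})\delta_{\infty,i}$, where
$$
\delta_{0,i}=s_i(x,v),\qquad \delta_{\infty,i}=s_i(v,v)-\rho b_i.
$$
These $16N$ channels thus define the same set as the whole family indexed by $\tau\ge0$. On that set, the state, the input, and their equilibrium values lie in $\mathbb B$. In particular, the set is compact.

Under the prestabilizer and $w=0$, we have on this set
$$
\dot\delta_{\infty,i}=0,\qquad \dot\delta_{0,i}\ge-\delta_{0,i}+\delta_{\infty,i}\ge-\delta_{0,i}.
$$
This proves (2) and the RDSM boundary condition. Finally, if $x=v\in\theta\mathbb B$, every channel is at least $1-\theta-\rho(1+\kappa)\ge(1-\theta-\rho)/2$. This also proves the MFCQ. ∎

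## IV. An Unconditional Lower Bound

**Definition 2.** A channel has *state rank* at most $r$ if it has the form $\Delta_i(x,v)=\psi_i(L_ix,v)$ for a fixed matrix $L_i\in\mathbb R^{r\times n}$.

Affine channels have state rank at most one. These include the sampled prediction channels in [1, Section VI]. Definition 2 places no restriction on how $\psi_i$ depends on $v$. For instance, Proposition 1 gives every channel of $\Delta^0$ state rank zero, however complicated it is.

**Definition 3.** An affine feedback $(x,v)\mapsto(u,w)$ *secures* a set at level $\rho$ if every initial state in the set admits an initial reference for which $x(t),u(t)\in\mathbb B$ for all $t\ge0$ and all constant $d\in\rho\mathbb B$.

By Nagumo's theorem, if an RDSM satisfies the MFCQ and has a linear prestabilizer, then that prestabilizer and $w=0$ secure the set it certifies. Definition 3 thus covers such RDSMs with any choice of Lyapunov function, tube, or terminal set.

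**Theorem 2 (Exponential lower bound).** *For every $\varepsilon>0$, there is $c>0$ such that the following holds for infinitely many $N$. There is a plant (3), with $H=E$ and at most $2N$ disturbances, for which $\mathcal S=\mathbb B\times\{0\}$ and:*

1. *The set $\mathcal S$ is certified at level $1$ by an RCBF with $2N$ affine channels and one quadratic channel. It is also certified at level $1$ by an RCBF with at most $2N+4^N$ affine channels.*
2. *Let $\theta,\rho\in(0,1]$ satisfy $\theta+\rho>1+\varepsilon$. If an RCBF at level $\rho$ certifies $\theta\mathcal S$ using $q$ channels of state rank at most $r$, then, regardless of $\ell$,*
$$
r+\ln q\ge cN.
$$
3. *For such $\theta$ and $\rho$, no affine feedback secures $\theta\mathcal S$ at level $\rho$, regardless of $\ell$.*

Statement 1 shows that the order of the bound in statement 2 is sharp, both in $r$ and in $\ln q$.

We choose $E$ so that a typical vertex of the cube is far from $E\mathbb B$, while a small collection of channels cannot detect this. Lemma 2 then forces the RCBF to reserve control authority for a disturbance that never occurs.

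### A. The Disturbance Matrix

Fix $\gamma\in(0,1)$ with $1/\gamma$ an integer, and let $N$ be a large multiple of $\gamma^{-2}$. Set
$$
g=\frac2\gamma,\qquad k=\left\lfloor\frac{\gamma^4N}{24\cdot2^gg^2}\right\rfloor.
$$
The next lemma uses the expander argument from sparse recovery [14]. We include its proof.

**Lemma 3.** *There is $E_0\in\mathbb R^{N\times\gamma^2N}$, with rows of unit $1$-norm, such that*
$$
\|E_0^\top a\|_1\ge\|a\|_{(k)}-4\gamma\|a\|_1\qquad\forall a\in\mathbb R^N.
$$

*Proof.* Each row draws $g$ columns independently and uniformly. Each draw adds $1/g$ to the corresponding entry. Define the *excess* of a set of $s$ rows as $gs$ minus the number of distinct columns they draw.

Given the earlier draws of these rows, the next draw repeats a column with probability at most $gs/(\gamma^2N)$. For $s\le2k$, the probability that some set of $s$ rows has excess at least $2s$ is therefore at most
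$$
\left(\frac{eN}s\right)^s2^{gs}\left(\frac{gs}{\gamma^2N}\right)^{2s}
=\left(\frac{e\,2^gg^2s}{\gamma^4N}\right)^s\le4^{-s}.
$$
These bounds sum to less than one. Fix an outcome in which every set of $s\le2k$ rows has excess at most $2s$.

Given $a$, order the rows by decreasing $|a_j|$. Divide them into consecutive blocks $I_0,I_1,\ldots$ of size $k$, with the last possibly shorter. List the draws in this order, and give each draw from row $j$ the weight $|a_j|$. Call a draw a *repeat* if its column is used by $I_0$ and has appeared earlier in the list.

Let $W_0$ and $W_1$ be the total weights of the repeats inside and outside $I_0$. In each column used by $I_0$, apply the triangle inequality, counting the first draw positively and the repeats negatively. This gives
$$
g\|E_0^\top a\|_1\ge g\|a\|_{(k)}-2W_0-W_1.
$$
For each $s\le k$, the first $s$ rows contain at most $2s$ repeats. Summation by parts yields $W_0\le2\|a\|_{(k)}$.

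For $b\ge1$, the number of repeats in $I_b$ is at most the excess of $I_0\cup I_b$, hence at most $4k$. Each has weight at most $\|a_{I_{b-1}}\|_1/k$. Thus $W_1\le4\|a\|_1$. The claim follows because $8/g=4\gamma$. ∎

Define
$$
E=\frac{1}{1+5\gamma}\begin{bmatrix}E_0&5\gamma I\end{bmatrix}.
$$
This matrix has rank $N$, at most $2N$ columns, and rows of unit $1$-norm. By Lemma 3,
$$
(1+5\gamma)\|E^\top a\|_1\ge\|a\|_{(k)}+\gamma\|a\|_1. \tag{7}
$$

The next lemma combines a standard net argument with the splitting of a Rademacher sum into large and small coefficients [15].

**Lemma 4.** *There is $c>0$, depending only on $\gamma$, such that the following holds for all large $N$. If $F_1,\ldots,F_q\subset\mathbb R^N$ are subspaces of dimension at most $r$, and $r+\ln q<cN$, then some $\xi\in\{\pm1\}^N$ satisfies*
$$
\|E^\top\xi\|_1\le7\gamma N, \tag{8}
$$
$$
|a^\top\xi|\le(1+5\gamma)\|E^\top a\|_1\qquad\forall a\in F_1\cup\cdots\cup F_q. \tag{9}
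$$

*Proof.* Draw $\xi$ uniformly. Each row of $E_0$ has Euclidean norm at most one, so $\mathbb E\|E_0^\top\xi\|_2^2\le N$. Since $E_0$ has $\gamma^2N$ columns, Cauchy–Schwarz gives $\mathbb E\|E_0^\top\xi\|_1\le\gamma N$. By Markov's inequality, (8) holds with probability at least $1/2$.

Fix $a'$ with $\|a'\|_1=1$. Outside its $k$ largest entries, all entries have magnitude at most $1/k$, so their squares sum to at most $1/k$. Hoeffding's inequality gives
$$
\Pr\big[a'^\top\xi>\|a'\|_{(k)}+\gamma/2\big]\le e^{-\gamma^2k/8}. \tag{10}
$$
The $1$-norm unit sphere of each $F_i$ has a $\gamma/4$-net with at most $(1+8/\gamma)^r$ points. Because $k$ grows linearly in $N$, we can choose $c$ so that, for large $N$,
$$
q(1+8/\gamma)^re^{-\gamma^2k/8}<1/2.
$$
Hence some $\xi$ satisfies (8) and avoids the event in (10) at every net point.

Let $a\in F_i$ have unit $1$-norm, and let $a'$ be a nearest net point. Then
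$$
a^\top\xi\le a'^\top\xi+\gamma/4\le\|a'\|_{(k)}+3\gamma/4\le\|a\|_{(k)}+\gamma.
$$
The same holds for $-a$. Now (7) and homogeneity give (9). ∎

### B. Proof of Theorem 2

Choose $\gamma\le\varepsilon/14$ as above, and set $H=E$. Then $\mathcal Y=\mathbb B$.

To prove statement 1, note that Lemma 1 supplies the first RCBF. For the second, the zonotope $E\mathbb B\subset\mathbb B$ is full-dimensional and has at most $2\binom{2N}{N-1}\le4^N$ facets. Write its facet inequalities as $a_i^\top z\le1$, and use the channels $1-a_i^\top z$ and $1\pm y_j$. All are positive at the origin. Choose $u_1=0$, $u_2=-y$, and $u_3\in\mathbb B$ with $Eu_3=-z$. Then $\dot z=-z+Ed$, so (2) holds with $\alpha(s)=s$.

For statements 2 and 3, it suffices to find $\xi\in\{\pm1\}^N$ satisfying (8) such that
$$
f=\frac{\rho\,\xi}{1+5\gamma}\quad\text{is absorbed at}\quad y_0=\theta\xi. \tag{11}
$$
Indeed, (5) with $a=\xi$ then gives $\theta+\rho/(1+5\gamma)\le1+9\gamma$. This implies $\theta+\rho\le1+14\gamma\le1+\varepsilon$, a contradiction.

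To prove statement 2, suppose that $r+\ln q<cN$. The gradients $\nabla_z\Delta_i(x,v)$ lie in a fixed subspace $F_i$ of dimension at most $r$. Take $\xi$ from Lemma 4. By (9), the vector $f$ in (11) satisfies (6). Since $(\theta\xi,0)\in\theta\mathcal S\subset\mathcal C$, Lemma 2 proves (11).

To prove statement 3, suppose that an affine feedback secures $\theta\mathcal S$. Under this feedback and a constant forcing $f$, the vector in (4) has the form
$$
m(y_0,v_0)+\Phi f,
$$
where $\Phi$ is independent of the initial condition and has at most $5N$ rows $\varphi_i^\top$. For large $N$, Lemma 4 applies to the subspaces $\operatorname{span}(\varphi_i)$. Take the resulting $\xi$, set $y_0=\theta\xi$, and choose $v_0$ as in Definition 3. Then (4) holds for every $f\in\rho E\mathbb B$, so
$$
|m_i(y_0,v_0)|+\rho\|E^\top\varphi_i\|_1\le1\qquad\forall i.
$$
By (9), it also holds for the vector $f$ in (11). This proves (11). ∎

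## V. A Conditional Lower Bound for Arbitrary Channels

The plants of Theorem 2 admit a small RCBF with a quadratic channel. We now construct plants on which no efficiently computable channels help. The reason is that a virtual reference serves as a short proof that a state is safe.

**Definition 4.** A sequence of RCBFs certifies a sequence of sets *efficiently* if there are integers $b$, polynomially bounded in $N$, such that $\ell\le b$ and the following hold on $\mathcal Q=\mathbb B\times2^b\mathbb B$.

1. Every state $x$ in the given set has a reference $v$ with $(x,v)\in\mathcal Q$ and $\min_i\Delta_i(x,v)\ge2^{-b}$.
2. The function $\min_i\Delta_i$ is $2^b$-Lipschitz in the max norm.
3. A Boolean circuit of size polynomial in $N$ evaluates $\min_i\Delta_i$, with error at most $2^{-b-3}$, at the points whose coordinates are multiples of $2^{-2b-3}$.

The definition allows nonconvex channels, exponentially small margins, and unlimited effort in designing the circuits. For fixed $\gamma,\theta,\rho$, the RDSMs of Theorem 1 certify $\theta\mathcal S$ efficiently.

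**Theorem 3 (Efficient RCBFs).** *For every $\varepsilon>0$, there is a sequence of plants (3), with fixed $\gamma$, at most $N$ disturbances, and $O(N^2)$ inputs, such that:*

1. *On each plant, some RCBF certifies $\mathcal S$ at level $1$.*
2. *Fix $\theta,\rho\in(0,1]$ with $\theta+\rho>1+\varepsilon$. If a sequence of RCBFs at level $\rho$ certifies the sets $\theta\mathcal S$ efficiently, then $\mathsf{coNP}\subset\mathsf{NP/poly}$.*

The last inclusion would collapse the polynomial hierarchy [16].

### A. Encoding Graphs

We use the following result [17]. There are constants $0<\sigma_0<\sigma_1\le1$ for which it is NP-hard to distinguish two kinds of 3-regular graphs. In a *low* graph, every cut contains at most a fraction $\sigma_0$ of the edges. In a *high* graph, some cut contains at least a fraction $\sigma_1$.

Passing from Max-Cut to a matrix norm and amplifying by tensor powers is an idea of Bhaskara and Vijayaraghavan [9]. We need a version in which, for a high graph, many rows attain their individual maxima at once.

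A *test* on $\mathbb R^p$ is a linear form $\zeta\mapsto(\zeta_i\pm\zeta_j)/2$. Tests are indexed by the $2p^2$ triples $(i,j,\pm)$. We write $\langle\zeta^4\rangle$ for the average of the fourth powers of the entries of $\zeta$, and similarly for other powers.

**Lemma 5.** *There are constants $0<\beta_0<\beta_1$ with the following property. Each 3-regular graph $G$ on $p$ vertices has an associated matrix $Q_G$ whose rows are tests. Their number $L=O(p^2)$ depends only on $p$, and:*

1. *If $G$ is high, some $\chi\in\{\pm1\}^p$ makes at least $\beta_1L$ entries of $Q_G\chi$ equal to $\pm1$.*
2. *If $G$ is low, then $\langle(Q_G\zeta)^4\rangle\le\beta_0\langle\zeta^4\rangle$ for all $\zeta\in\mathbb R^p$.*

*Proof.* Set $\bar\sigma=(\sigma_0+\sigma_1)/2$ and $\nu=(\sigma_0/\bar\sigma)^{1/3}$. Choose $\lambda\in(0,1)$, with $1/\lambda$ an integer, such that
$$
\lambda(1-\nu)^{-3}\le3(1-\lambda)/8.
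$$
Include each test $3(1/\lambda-1)$ times. For each edge $ij$, also include $4p$ copies of $(\zeta_i-\zeta_j)/2$. Then $L=6p^2/\lambda$, and the edge rows form a fraction $\lambda$ of all rows. Set
$$
\beta_0=(1-\lambda)/2+\lambda\bar\sigma,\qquad \beta_1=(1-\lambda)/2+\lambda\sigma_1.
$$
A sign vector makes exactly half of all tests equal to $\pm1$. Statement 1 follows by letting $\chi$ encode a maximum cut.

For statement 2, normalize $\langle\zeta^4\rangle=1$. Let $\mu=\langle\zeta^2\rangle^{1/2}$, and let $V=1-\mu^4$ be the variance of the numbers $\zeta_i^2$. Over all tests, the average fourth power is
$$
(2+6\mu^4)/16=1/2-3V/8.
$$
Write $\zeta=\mu\chi+\zeta'$, where $\chi\in\{\pm1\}^p$ satisfies $\chi_i\zeta_i=|\zeta_i|$. Since $(|\zeta_i|-\mu)^2\le|\zeta_i^2-\mu^2|$, we have $\langle\zeta'^4\rangle\le V$.

By Minkowski's inequality and regularity of $G$, the average fourth power over the edge rows is at most $(\sigma_0^{1/4}+V^{1/4})^4$. Convexity bounds this by
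$$
\sigma_0\nu^{-3}+V(1-\nu)^{-3}=\bar\sigma+V(1-\nu)^{-3}.
$$
In the weighted sum of the two averages, the coefficient of $V$ is nonpositive by the choice of $\lambda$. The remaining term is $\beta_0$. ∎

### B. Proof of Theorem 3

Choose $\gamma\in(0,1)$ with $\gamma\le\varepsilon/4$, and an integer $h$ with $(\beta_0/\beta_1)^h\le\gamma^4$. For each even $p\ge4$, we build one plant that serves all graphs on $p$ vertices.

The disturbance lies in $\mathbb R^{p^h}$. A row of $E$ is indexed by a *slot* $s\in\{1,\ldots,L\}^h$, a sign, and $h$ tests. The row equals that sign times the tensor product of the tests. Each row has $1$-norm at most one, and $N=2(2p^2L)^h$ is polynomial in $p$.

Let $\Omega\subset\{\pm1\}^N$ be a multiset of size $O(N^2)$ whose coordinates are unbiased and four-wise independent [18]. For uniform $\omega\in\Omega$, the variable $a^\top\omega$ has second moment $\|a\|_2^2$ and fourth moment at most $3\|a\|_2^4$. Hölder's inequality gives
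$$
\|a\|_2/\sqrt3\le\mathbb E|a^\top\omega|\le\|a\|_2.
$$
Set $R=(\beta_0L)^{h/2}/(4\gamma)$, and let $H_0$ have the columns $2R\omega/|\Omega|$. Then
$$
R\|a\|_2\le\|H_0^\top a\|_1\le2R\|a\|_2. \tag{12}
$$
Take $H=[\gamma I\ \ H_0]$. Since $\mathcal Y\supset\gamma\mathbb B$, statement 1 follows from Lemma 1.

A graph $G$ selects two rows of $E$ in each slot $s$. These are the rows, of either sign, whose tests are rows $s_1,\ldots,s_h$ of $Q_G$. Let $y_G\in\{0,1\}^N$ indicate the selected rows. On these rows, the entries of $Ed$ are those of $Q_G^{\otimes h}d$ and their negatives.

Let $\Delta$ be an RCBF at level $\rho$ that certifies $\theta\mathcal S$, where $\theta+\rho>1+\varepsilon$. We claim that $(\theta y_G,0)\in\mathcal C$ for every low graph and for no high graph.

First, let $G$ be low and $d\in\mathbb B$. Applying Lemma 5 to one tensor index at a time gives $\langle(Q_G^{\otimes h}d)^4\rangle\le\beta_0^h$. Define
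$$
o_j=(y_G)_j\max\{(Ed)_j-\gamma,\,0\}.
$$
Then $y_G+Ed-o\in(1+\gamma)\mathbb B$. At most one row in each slot has $o_j>0$, and $o_j\le(Ed)_j^2/(4\gamma)$. Therefore
$$
\|o\|_2^2\le\frac{(\beta_0L)^h}{16\gamma^2}=R^2.
$$
By (12), $o\in H_0\mathbb B$. Hence $y_G\in\mathcal Y$, and $(\theta y_G,0)\in\theta\mathcal S\subset\mathcal C$.

Next, let $G$ be high, and take $d=\chi^{\otimes h}$ with $\chi$ from Lemma 5. Let $a$ indicate the selected rows on which $(Ed)_j=1$. Their number $K$ is at least $(\beta_1L)^h$. By (12) and the choice of $h$,
$$
\|H^\top a\|_1\le\gamma K+2R\sqrt K\le2\gamma K.
$$
If $(\theta y_G,0)$ belonged to $\mathcal C$, Lemma 2 would show that $\rho Ed$ is absorbed at $\theta y_G$. Then (5) would give $(\theta+\rho)K\le(1+4\gamma)K$, a contradiction. This proves the claim.

Finally, suppose that the certification is efficient. Given $G$, form $(\theta y_G,0)$ and round it toward zero to the grid in Definition 4. The rounded value of $\theta$ can be hard-wired. Guess a grid point $v\in2^b\mathbb B$, and accept if the evaluation circuit returns at least $2^{-b-1}$.

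Rounding and evaluation each contribute an error of at most $2^{-b-3}$. For a low graph, the rounded version of the reference supplied by Definition 4 is therefore accepted. Conversely, acceptance implies $\min_i\Delta_i((\theta y_G,0),v)\ge2^{-b-2}$, which is impossible for a high graph.

We have obtained polynomial-size nondeterministic circuits that accept all low graphs and no high graphs. Composing them with the reduction of [17] places unsatisfiability in $\mathsf{NP/poly}$. ∎

**Remark 1.** On these plants, the input in Lemma 1 is an explicit sign law. It satisfies the barrier inequalities at the full disturbance level. The difficulty lies in certifying which states are safe, even though a suitable input is easy to compute.

## VI. Conclusion

For the box-constrained plants (3), a trajectory RDSM with a max-norm tube attains every pair with $\theta+\rho<1$. In the worst case, exceeding this threshold by a fixed amount requires a nonlinear input, together with either exponentially many channels or a channel that depends on a constant fraction of the state directions. Unless $\mathsf{coNP}\subset\mathsf{NP/poly}$, the same worst-case threshold applies to all RCBFs that are efficient in the sense of Definition 4. Whether that assumption can be removed for concave quadratic channels on this class of plants is left open.
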